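# Decentralized Heterogeneous Multi-Player Bandits without a Common Clock: The Exact Regret Exponent under Non-Zero Rewards on Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-player bandit model of Magesh and Veeravalli, in which mean rewards vary across players and an arm pays non-zero rewards to as many as $N\ge2$ players at once. The players start at different times and know neither the global time nor the horizon $T$. We show that the optimal regret is of order $T^{\alpha_N}$, where $\alpha_N$ is the positive root of $\alpha^2=(N-1)(1-\alpha)$. For $N=2$ this is $0.618\ldots$, the inverse of the golden ratio, and it tends to one as $N$ grows. The lower bound holds on a single instance with $N+2$ arms and known, deterministic rewards, and we give a policy that matches it. We also find the exact trade-off between the dependence on the horizon and on the starting times. In particular, any policy that retains regret $O(\log^{1+\delta}T)$ for a lone player is driven to linear regret by polylogarithmic offsets.

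## I. Introduction

In the stochastic multi-armed bandit (MAB) problem, a player repeatedly selects one of several arms with unknown reward distributions. Performance is measured by the regret, the expected reward lost relative to the best choice. Lai and Robbins [2] showed that the best regret on a fixed instance grows as $\log T$ with the horizon $T$.

### A. Multi-player multi-armed bandits

In the multi-player problem, which is motivated by uncoordinated spectrum access, several players share the arms and each observes only its own rewards. Players that choose the same arm collide and affect one another's rewards. Decentralized policies often achieve the centralized order of regret by using collisions to carry information (see the survey [3]). Most of these policies require all players to start together, so that they agree on the purpose of each round. This paper determines the cost of dropping that requirement when collisions yield non-zero rewards.

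### B. Previous related work on decentralized multi-player MABs

Magesh and Veeravalli [1] introduced the model considered here. The mean reward depends on the player, the arm and the number of players on the arm, and it vanishes when this number exceeds $N$. Building on [4], [5], they state a regret bound of $O(\log^{1+\delta}T)$ for synchronized players with unknown horizon. They close by asking about unsynchronized players. Other models with non-zero collision rewards are treated in [6]–[8], again with a common start.

The guarantees we know of for staggered starts concern homogeneous players with zero rewards on collisions. With arrivals and departures, regret $\tilde O(\sqrt T)$ is obtained in [9] using a common clock, and in [10] using only the horizon. With arrivals alone, logarithmic regret is possible [11]. Players that are active at random in each round, as in [12], [13], pose a different problem.

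Our lower bounds are closest to work outside the bandit literature. Bradonjić, Kohler and Ostrovsky [14] show, by counting shifts, that two radios whose clocks differ by at most a known amount $d$ need order $\sqrt d$ active slots to meet. We use the same averaging over shifts. The exponent $0.618\ldots$ appears, through the equation $\alpha^2=1-\alpha$, in the cost of communicating against a jammer [15], [16].

Our policy borrows signalling by forced collisions from [11]. Its alternation between random search and settled play follows the discontent and content moods of [4].

### C. Our contributions

We find the optimal exponent of $T$ in each case of Table I. An instance is *monotone* if adding a player to an arm never raises a mean reward.

**Table I. Optimal regret exponent under arbitrary starting times, with at least $N+2$ arms.**

| The players know | All instances | Monotone instances |
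|---|---|---|
| the global time | $1/2$ | $1/2$ |
| only the horizon | $1-1/N$ | $1-1/N$ |
| neither | $\alpha_N$ | $\max\{\alpha_2,\,1-1/N\}$ |

Here
$$\alpha_N=\frac{\sqrt{(N-1)(N+3)}-(N-1)}{2}\in\Big(1-\frac1N,\;1\Big),$$
so that $\alpha_2=0.618\ldots$, $\alpha_3=0.732\ldots$ and $\alpha_4=0.791\ldots$.

The last row is the main result. It limits how far the guarantee of [1] can be extended to unsynchronized players, and it shows that the $\sqrt T$ rate of [9], [10] does not survive. Comparing it with the second row shows that an unknown horizon can cost a power of $T$, so no doubling trick is available. The first row is a baseline whose lower bound is a standard change-point argument, as in [17]. To our knowledge, the other two rows and the trade-off in Theorem 2 are new.

## II. System Model

There are $M\ge2$ arms and $K\le MN$ players, with $N\ge2$. Each player knows $M$, $N$ and its own ID $j\in[K]$.

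Suppose that player $j$ is one of $n$ players on arm $m$. Given the past and the current actions, its reward has a law depending only on $(j,m,n)$, with mean $\mu_j(m,n)$. The reward lies in $(0,1]$ if $n\le N$. If $n>N$, the reward is zero and we say that the arm is *overloaded*. A zero reward thus indicates an overload, as in the counting protocol of [1]. We do not assume that the optimal action profile is unique.

Player $j$ starts in round $s_j\in\{1,2,\dots,\infty\}$ and never leaves. Its *age* in round $t$ is $t-s_j+1$. Its action depends on its ID, its random bits, and its own past actions and rewards. In particular, it knows its age but not $t$.

The *population* in round $t$ is $P_t=\{j:s_j\le t\}$. For a profile $\mathbf a\in[M]^P$, let $J(\mathbf a)$ be the sum of the players' mean rewards, and let $J^*(P)$ be its maximum.

A population $P$ is *crowded* if $|P|>N$. It is *free* if $|P|\le N$ and $\mu_j(m,n)=\mu_j(m,1)$ for all $j\in P$, all $m$ and all $n\le|P|$. A single player is always free. We define
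$$R(T;\mathbf s)=\sum_{\substack{t\le T\\ P_t\text{ free or crowded}}}\big(J^*(P_t)-\mathbb E[J(\mathbf a_t)]\big),\qquad R(T)=\sup_{\mathbf s}R(T;\mathbf s).$$
The *lone regret* of player $j$ is $R(T;\mathbf s)$ when $s_j=1$ and nobody else starts.

No round is omitted from this sum in any of our lower bounds, so they hold for the usual regret. For upper bounds some omission is necessary, because a population too small to overload an arm may be unable to learn even with a common start.

For example, take two players and two arms, and let player 1 receive $1/2$ on arm 1 and $1/4$ on arm 2, whatever the load. In one instance, player 2 always receives $1/4$. In another, it receives $1$ when alone on arm 1 and $1/4$ otherwise. Player 1 behaves identically in both, but its optimal arm differs, so the two total losses add up to at least $T/4$.

We write $S$ for the last starting time not exceeding $T$, and assume $T\ge2$. The positive constants $c,C$, and those in $O(\cdot)$, may depend on the instance and the policy parameters. They never depend on $T$ or $\mathbf s$.

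## III. Algorithm

A player behaves as if it were alone until it first receives a zero reward. It then knows that the population is crowded, and it tries to synchronize with everyone present by guessing who they are and when to begin.

A *team* is a set $B\subseteq[MN]$ with $|B|>N$. Section VI defines, for each team, a fixed schedule called a *check*, which exposes wrong guesses. It also defines a constant $H=H(M,N)$ exceeding the length of every check. A *slot* consists of $H$ rounds during which a player holds one arm.

The parameters of the policy are exploration probabilities $p(u)\le1/2$ and a number $\gamma\in(0,1)$. We put $\theta=\gamma/(1-\gamma)$.

---

**Algorithm 1: Policy for player $j$**

**Solo phase.** At age $u$, with probability $p(u)$, *explore* a uniformly random arm. Otherwise play the *greedy arm*. At ages $1,2,4,\dots$, the greedy arm is reset to an arm with the largest total reward from earlier exploration rounds. After the first zero reward, leave this phase permanently and begin searching.

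**Search.** Play a uniformly random arm in each round. After each round, with probability $1/2$, choose a uniformly random team $B\ni j$, set $\ell=1$ and open a session.

**Session.** Repeat the following epoch.

1. *Check.* Run the whole check for $B$. If it fails, close the session and return to searching.
2. *Comparison.* For $r=1,2,\dots$, exchange with all members of $B$ the $r$-th binary digit of $\ell$ and a bit saying whether that digit is the last. Stop after the first $r$ at which "last" is sent or received. If any received bit differs from the corresponding bit sent, set $\ell=1$.
3. *Exploration.* For each profile in $[M]^B$, in a fixed order, play the arm it assigns to $j$ for $\lceil\log^2(\ell+1)\rceil$ slots. Round each sample mean down to a multiple of $1/\ell$. Exchange these values with all members, using $\lceil\log_2(\ell+1)\rceil$ bits per value.
4. *Exploitation.* Take the first profile that maximizes the sum of the members' values, and play the arm it assigns to $j$ for $\lceil\ell^\theta\rceil$ slots. Increase $\ell$ by one.

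---

Bits are exchanged one per slot, with the ordered pairs of members served in a fixed order. To receive a bit from $i$, player $j$ plays arm 1 together with the first $N-1$ members of $B\setminus\{i,j\}$. Player $i$ plays arm 1 to send a one and arm 2 to send a zero. All other members play arm 2. Player $j$ reads a one if its first reward in the slot is zero.

For $\alpha\in(0,1)$, define
$$\beta=\beta(\alpha)=\frac{N-1}{\alpha}\min\Big\{1-\alpha,\frac1N\Big\}.\tag{1}$$
This function is decreasing, equals $1$ at $\alpha=1-1/N$, and has fixed point $\alpha_N$. The *$\alpha$-policy* is Algorithm 1 with the following choices.

- If $\alpha>1-1/N$, let $p(u)=u^{\alpha-1}/2$.
- If $\alpha\le1-1/N$, let $w_k=\lceil2^{k/\beta}\rceil\le 2^k$ for $k\ge0$. Put $p(u)=\min\{1/2,\,2Mw_k^{-1/N}\}$ for $2^k\le u<2^k+w_k$, and $p(u)=0$ at all other ages.

In both cases we take $\gamma\in(1-\alpha,\min\{1,\beta\})$. This interval is non-empty by (1).

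## IV. Main Results

In all lower bounds we assume $M\ge N+2$, and the players may share their random bits.

**Theorem 1.**

(a) On every instance, the $\alpha_N$-policy has $R(T)=O(T^{\alpha_N})$.

(b) There are a constant $c_N>0$ and an instance with $K=N+1$, deterministic rewards and a unique optimal profile, on which every policy satisfies
$$\limsup_{T\to\infty}R(T)/T^{\alpha_N}\ge c_N.$$
This holds even if the players know $K$ and all the means.

Theorem 1 is the balanced point of the following trade-off.

**Theorem 2.** Let $0<\alpha\le\alpha_N$ and $\beta=\beta(\alpha)$.

(a) On every instance, the $\alpha$-policy has $R(T;\mathbf s)=O(T^\alpha+S^\beta)$.

(b) On the instance of Theorem 1(b), suppose that every lone regret is $O(T^\alpha)$. Then for every large $S$ there are starting times in $[S]$ with $R(T;\mathbf s)=\Omega(S^\beta)$ at $T=S+\lfloor S^\beta\rfloor$.

(c) On the same instance, suppose that every lone regret is $O(\log^{1+\delta}T)$, with $\delta\ge0$. Then for every large $T$ there are starting times bounded by $O\big((\log T)^{(1+\delta)N/(N-1)}\big)$ with $R(T;\mathbf s)\ge T/9$.

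For $\alpha<\alpha_N$, the horizon in (b) satisfies $T^\alpha=o(S^\beta)$. Hence the exponent $\beta$ in (a) cannot be lowered.

*Proof of Theorems 1(a) and 2(a).* Let $\tau$ be the first crowded round and $\sigma\ge\tau$ the first round with an overload. If $\tau>T$, Lemma 1 gives the claim, so assume $\tau\le T$. We divide the regret into three parts.

1) *Solo phase.* Let $R_1$ be the regret up to and including round $\sigma$. By Lemmas 1 and 2,
$$R_1\le CT^\alpha+K\big(1+\mathbb E[\sigma-\tau]\big)\le C(T^\alpha+S^\beta).$$

2) *Synchronization.* The rounds $\tau,\dots,T$ form at most $K$ intervals of constant population. Consider one that begins at $s'\le S$. Later arrivals do not affect play within it, so we may ignore them. Suppose that $\sigma$ precedes the end of the interval, and put $t_0=\max\{\sigma+1,s'+H\}$. At most $H$ rounds of the interval lie between $\sigma$ and $t_0$. By Lemma 4, the players synchronize within a further $Ct_0^\gamma$ rounds in conditional expectation. Also, $t_0\le\max\{S,\sigma\wedge T\}+H$.

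3) *Synchronized play.* By Lemma 5, the rest of the interval costs $O(T^{1-\gamma}\log^2T)$.

Parts 2) and 3) do not depend on the choice of $p$, and they give
$$R(T;\mathbf s)\le R_1+C\,\mathbb E\big[\max\{S,\sigma\wedge T\}^\gamma\big]+CT^{1-\gamma}\log^2T.\tag{2}$$
We have $\max\{S,\sigma\}^\gamma\le S^\gamma+(\sigma-\tau)$, $\gamma<\beta$ and $1-\gamma<\alpha$. Theorem 2(a) therefore follows from Lemma 2. Taking $\alpha=\alpha_N$ and using $S\le T$ gives Theorem 1(a). ∎

The lower bounds are proved in Section VII. The next theorem completes Table I and is proved in Appendix C.

**Theorem 3.**

(a) If the players know $T$ but not the global time, then $R(T)=O(T^{1-1/N}\log^2T)$ is achievable on every instance. On one monotone instance, every such policy has $R(T)=\Omega(T^{1-1/N})$.

(b) Suppose that the players know neither. For $N\ge3$, one policy has $R(T)=O(T^{1-1/N}\log^2T)$ on every monotone instance. For $N=2$, there are two monotone instances such that every policy has $\limsup R(T)/T^{\alpha_2}>0$ on at least one of them.

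(c) If the players know the global time, then $R(T)=O(\sqrt T\log^2T)$ is achievable on every instance. On one instance whose means are strictly decreasing in $n\in[N]$, every such policy has $R(T)=\Omega(\sqrt T)$.

**Remark 1.** The exponent has a short explanation. A player that may be alone can leave its best arm only about $u^\alpha$ times by age $u$. Old players are therefore away for a fraction $T^{\alpha-1}$ of the time. A newcomer must be discovered within $T^\alpha$ rounds, during which it can make only $T^{\alpha^2}$ excursions. Discovery requires one of these to coincide with excursions of $N-1$ old players. This forces $\alpha^2\ge(N-1)(1-\alpha)$.

**Remark 2.** The analysis in [1] uses the smallest separation $\nu_{\min}$ between a player's non-zero means on one arm at different loads. Our main examples have $\nu_{\min}=0$, since most of their players earn a fixed rate until the arm is overloaded. No bound that is uniform in $\nu_{\min}>0$ can avoid Theorem 1(b), however.

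Indeed, its proof is unchanged for rewards in $\{1/8,1\}$ with the same means, if the reward noise is indexed by player and age and counted among the random bits. The proof uses only the regret in lone and crowded rounds. For a fixed policy, $T$ and $\mathbf s$, that regret is continuous in the means. The bound therefore holds for the supremum over nearby instances with $\nu_{\min}>0$.

## V. Solo Phase

The solo phase must be cheap when the population is free, and it must soon produce an overload when the population is crowded. Let $\Pi(x)=\sum_{u\le x}p(u)$. For the $\alpha$-policy, $\Pi(x)=\Theta(x^\alpha)$ for $x\ge1$. When $\alpha\le1-1/N$, this holds because $w_k^{1-1/N}=\Theta(2^{\alpha k})$.

**Lemma 1.** The regret in free rounds is at most
$$C\sum_{u\le T}\big(p(u)+e^{-c\,\Pi(u/2)}\big).$$
For the $\alpha$-policy this is $O(T^\alpha)$.

**Lemma 2.** Suppose $\tau<\infty$. Let $Q\subset P_\tau$ consist of $N$ players, one of whom starts in round $\tau$. Then for $v\ge1$,
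$$\mathbb P(\sigma\ge\tau+v)\le\exp\Big(-M^{-N}\sum_{t=\tau}^{\tau+v-1}\prod_{i\in Q}p(t-s_i+1)\Big).\tag{3}$$
For the $\alpha$-policy, $\mathbb E[\sigma-\tau]\le C\tau^\beta$.

Both lemmas are proved in Appendix A. The proofs also apply when each player has its own deterministic sequence $p$, with the bound of Lemma 1 summed over the players.

## VI. Synchronization Phase

The first overload need not involve every player. Several groups may then hold sessions with different teams and different timing, and the signals of one group corrupt those of another. The check is designed to break up every such configuration.

### A. Description of the check

For each team $B$, fix a list of profiles in $[M]^B$ in which every ordered pair of profiles appears consecutively. Pad these lists to a common length, and call each of them a *sweep*. Let $\mathbf b^1,\dots,\mathbf b^L$ be the concatenation of $2MN$ copies of the sweep for $B$.

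Number the teams $\iota(B)=0,\dots,I-1$, and set
$$d_B=2^{L\iota(B)},\qquad H=2^{LI}.$$
In a check for $B$, player $j$ plays $b^r_j$ for $d_B2^{r-1}$ rounds, for $r=1,\dots,L$. It *passes* if, in every round, its reward is zero exactly when the current profile $\mathbf b^r$ overloads its arm. The check lasts fewer than $d_B2^L\le H$ rounds.

Different teams thus work on separated time scales. Two shifted checks for the same team share at most one switching time, because the non-zero differences of powers of two are distinct.

### B. Analysis of the synchronization phase

Throughout this subsection, the population is a fixed crowded set $P$ from round $s'$ onward. Let $\mathcal F_t$ be the history before round $t$, including the decisions to open a session in round $t$.

A round is *synchronizing* if every player in $P$ begins a check for the team $P$ in that round. A round is *calm* if no solo player explores, and every searching player plays arm 1 and decides to keep searching. Given the past, each round is calm with probability at least $(2M)^{-K}$.

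**Lemma 3.** Suppose that player $j$ begins a check in a round $t\ge s'+H$ that is not synchronizing. If all rounds of this check are calm, then $j$ fails it. In particular, given $\mathcal F_t$, it fails with probability at least $c_0=(2M)^{-KH}$.

*Proof.* Let $B$ be the team of $j$, and let $W$ be the set of rounds of its check, so that $|W|<d_B2^L\le H$. Call the rounds $t+d_B(2^r-1)$, $1\le r<L$, the *marks*. A player *moves* in round $x$ if $x-1,x\in W$ and it plays different arms in these two rounds. Let $A\subseteq B\cap P$ be the set of players that begin a check for $B$ in round $t$.

Consider a player $i\in P\setminus A$. If $i$ is searching in round $t$, it never moves. If $i$ is solo, its age exceeds $H$, so it moves at most twice: at a reset of its greedy arm, and on leaving the solo phase.

Otherwise $i$ is in a session in round $t$, and it opens no further session during $W$. If none of its checks meets $W$, it moves at most once, because slots have length $H$. In the remaining case exactly one of its checks meets $W$, since consecutive checks are separated by slots. Let this check be for $B'$ and begin in round $t'$. Then $i$ moves only in the rounds
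$$t'+d_{B'}(2^{r'}-1),\qquad 0\le r'\le L.$$
There are three possibilities.

1. If $d_{B'}>d_B$, these rounds are at least $d_B2^L$ apart, so $i$ moves at most once.
2. If $d_{B'}<d_B$, they differ by less than $d_B$, so they lie in at most two of the sweeps of $j$.
3. If $B'=B$, then $i\in B$ and $t'\ne t$. The equation $d_B(2^r-2^{r'})=t'-t$ has at most one solution, so $i$ moves at no more than one mark.

For a player in case 3, discard the sweep containing that mark. For every other player in $P\setminus A$, discard the sweeps in which it moves. At most $2(MN-1)$ sweeps are discarded, so one remains. In this sweep no player outside $A$ moves at a mark, and no player outside $B$ moves at all.

Suppose that there is $i\in B\setminus A$, whether present or not. The sweep contains the following two profiles consecutively. In the first, $j$ and $N-1$ other members of $B\setminus\{i\}$ use arm 1, and the rest of $B$ uses arm 2. The second differs only in placing $i$ on arm 1. Nobody moves at the mark between them, so the load of arm 1 does not change. But $j$ expects a non-zero reward before this mark and a zero reward at it. Hence $j$ fails.

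Otherwise $A=B$. Since round $t$ is not synchronizing, there is a player in $P\setminus B$, and it stays on some arm $m$ throughout the sweep. One profile of the sweep places exactly $N$ members of $B$, including $j$, on arm $m$. There $j$ receives an unexpected zero, and it fails. ∎

A wrong session can pass a check by luck. Its epochs are short at first, however, so wrong sessions rarely last long. This leads to the next lemma.

**Lemma 4.** Let $t_0\ge s'+H$, and let $\rho$ be the first synchronizing round from $t_0$ onward. On the event $\{\sigma<t_0\}$,
$$\mathbb E[\rho-t_0\mid\mathcal F_{t_0}]\le Ct_0^\gamma.$$

**Lemma 5.** Given the history before a synchronizing round, the expected regret from that round through round $T$ is $O(T^{1-\gamma}\log^2T)$.

Both lemmas are proved in Appendix B.

## VII. Lower Bounds

Let $K=N+1$ and $\Delta=1/(4N^2)$, and let all rewards be deterministic. For $n\le N$, the base instance is
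$$\mu^0_j(m,n)=\begin{cases}1/2,&m=j,\\ 1/2-j\Delta,&m=N+2,\\ 1/4,&\text{otherwise.}\end{cases}$$
Arm $j$ is the *home* of player $j$, and a player on any other arm is *away*. We obtain two more instances by raising one mean of player $K$ to $1$, and we call this reward the *prize*.

- In $\mu^1$, we set $\mu_K(N+2,N)=1$. The unique optimal profile places players $1,\dots,N-1$ and $K$ on arm $N+2$, and leaves player $N$ at home.
- In $\mu^2$, we set $\mu_K(1,1)=1$. The unique optimal profile places player $K$ on arm 1 and player 1 on arm $N+2$, and leaves the others at home.

In both instances $J^*([K])\ge K/2+1/4$, whereas any profile without the prize has $J\le K/2$. Once everyone is present, each round without the prize therefore costs at least $1/4$. The instances $\mu^0$ and $\mu^2$ are monotone. The instance in Theorems 1 and 2 is $\mu^1$. Since $N\ge2$, a lone player has the same behavior and regret in $\mu^0$ and $\mu^1$.

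Fix a policy. Let $D_j$ be the set of ages at which player $j$ is away when it runs alone in $\mu^0$. This set is a function of the random bits. The lone regret of $j$ at horizon $t$ is at least $\Delta\,\mathbb E|D_j\cap[t]|$. Put
$$\lambda=4K/\Delta,\qquad\kappa=1/(8K\lambda^N).$$

**Lemma 6.** Let $f$ be positive and non-decreasing, with $f(t)/t$ non-increasing. Suppose that every lone regret in $\mu^0$ is at most $f(t)$ at every horizon $t$. Let $S$ and $v$ be positive integers with
$$f(v)\Big(\frac{f(S+v)}{S}\Big)^{N-1}\le\kappa.\tag{4}$$
Then $R(S+v;\mathbf s)\ge v/8$ in $\mu^1$ for some $\mathbf s\in[S]^K$. If $N=2$, the same holds in $\mu^2$.

*Proof.* Let $s_K=S$, and draw $s_1,\dots,s_N$ independently and uniformly from $[S]$. Every resulting population is free or crowded. Write $F=f(S+v)$ and $V=\{S,\dots,S+v-1\}$.

By Markov's inequality, with probability at least $3/4$ over the random bits,
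$$|D_K\cap[v]|\le\lambda f(v)\quad\text{and}\quad|D_j\cap[S+v]|\le\lambda F\ \text{ for all }j\le N.$$
Fix such bits. Say that $j$ is *due away* in round $t$ if $t-s_j+1\in D_j$. For fixed $t\in V$, these events are independent over $j\le N$, and each has probability at most $\lambda F/S$.

For $j\le N$, the expected number of rounds of $V$ in which $j$ is due away is at most
$$\lambda F\min\{1,v/S\}\le\frac{2\lambda Fv}{S+v}\le2\lambda f(v).$$
The final bound also holds for $j=K$.

Now take any set of $N$ players. Apply this bound to one member, choosing $K$ if it belongs to the set, and apply the per-round bound to the others. The expected number of rounds of $V$ in which the whole set is due away is at most $2\lambda f(v)(\lambda F/S)^{N-1}$. There are $K$ such sets, so by (4) the total is at most $1/4$. Thus, with overall probability at least $1/2$, no round of $V$ has $N$ or more players due away.

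On this event, we show by induction that through the end of $V$ every player acts and is rewarded exactly as when alone in $\mu^0$. Before round $S$ this holds because at most $N$ players are present and their rewards do not depend on the load. In a round of $V$, the induction hypothesis implies that fewer than $N$ players are away. A reward can differ from its lone value only through an overload or the prize, and neither is possible:

- An overload needs all $N+1$ players on one arm, so at least $N$ must be away.
- The prize in $\mu^1$ needs $N$ players on arm $N+2$, which is nobody's home.
- The prize in $\mu^2$ needs players $1$ and $K$ to be away, and these are $N$ players when $N=2$.

Each round of $V$ therefore costs at least $1/4$ on this event. The regret averaged over $\mathbf s$ is at least $v/8$, and some $\mathbf s$ achieves at least the average. ∎

*Proof of Theorem 1(b).* Let $\alpha=\alpha_N$ and $c_N=\min\{\kappa^{1/N},1/8\}$. Suppose that $R(t)\le at^\alpha$ for all large $t$, where $0<a<c_N$. Then Lemma 6 applies with $f(t)=A+at^\alpha$ for some constant $A$.

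Take $v=\lceil S^\alpha\rceil$. Since $\alpha^2=(N-1)(1-\alpha)$, the left side of (4) tends to $a^N<\kappa$ as $S\to\infty$. For large $S$ we obtain
$$R(S+v)\ge S^\alpha/8>a(S+v)^\alpha,$$
which is a contradiction. ∎

*Proof of Theorem 2(b) and (c).* For (b), take $f(t)=At^\alpha$ and $v=\lfloor\varepsilon S^\beta\rfloor$ with $0<\varepsilon\le1$. Since $S+v\le2S^{\max\{1,\beta\}}$, the left side of (4) is at most
$$(2A)^N\varepsilon^\alpha\,S^{\alpha\beta+(N-1)(\alpha\max\{1,\beta\}-1)}.$$
The exponent of $S$ is zero by (1). Thus (4) holds for a small fixed $\varepsilon$. The claim follows because regret is non-decreasing in the horizon.

For (c), take $f(t)=A(1+\delta+\log t)^{1+\delta}$, $S=\lceil(f(T)^N/\kappa)^{1/(N-1)}\rceil$ and $v=T-S$. Then (4) holds, and $v/8\ge T/9$ for large $T$. ∎

## VIII. Conclusion

In the model of [1], near-logarithmic regret cannot be extended to arbitrary starting times. The number of players that an arm supports determines how many must act together to be noticed, and through this it fixes the regret exponent.

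Three questions remain. The lower bounds with exponent $\alpha_N$ use $M\ge N+2$, and fewer arms may allow a smaller exponent. For instances with a fixed positive $\nu_{\min}$, our results only place the worst exponent between $1/2$ and $\alpha_N$. Finally, our constants are very large functions of $M$ and $N$, and a practical policy would need a more economical check.

## Appendix A: Solo Phase

### A. Proof of Lemma 1

If $P_t$ is free, so is every earlier population, and all players are still solo. The profile is optimal whenever each player $j$ uses an arm maximizing $\mu_j(\cdot,1)$.

Fix $j$, such an arm $m^*$, and an arm $m$ whose mean is smaller by $g>0$. Let $y_u$ be the exploration reward collected on $m^*$ at age $u$, minus that collected on $m$. Then $|y_u|\le1$. Given the past, $y_u$ has mean $p(u)g/M$ and second moment at most $2p(u)/M$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get
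$$\mathbb E\big[e^{-gy_u/4}\mid\text{past}\big]\le e^{-p(u)g^2/(8M)}.$$

The greedy arm at age $u$ is computed from an initial segment of ages containing all ages up to $u/2$. It can equal $m$ only if the sum of the $y$'s over this segment is non-positive. By Markov's inequality, this has probability at most $e^{-g^2\Pi(u/2)/(8M)}$. Adding the exploration probability and summing over players, arms and ages proves the lemma. ∎

### B. Proof of Lemma 2

Choose $h\in P_\tau\setminus Q$. Until the first overload, all players are solo. Whichever arm $h$ plays in round $t\ge\tau$, all members of $Q$ explore that arm with probability $M^{-N}\prod_{i\in Q}p(t-s_i+1)$, and this causes an overload. This proves (3).

Suppose $\alpha>1-1/N$, so that $\beta<1$ and $\alpha\beta=(N-1)(1-\alpha)$. In (3), one player has age at most $v$ and the others have ages at most $\tau+v$. The sum is therefore at least
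$$c\,v^\alpha(\tau+v)^{-\alpha\beta}\ge c'\min\big\{(v/\tau^\beta)^\alpha,\;v^{\alpha(1-\beta)}\big\}.$$
Summing (3) over $v$ gives $\mathbb E[\sigma-\tau]=O(\tau^\beta)$.

Suppose $\alpha\le1-1/N$. Let $k_0$ be the first $k$ with $w_k\ge\max\{2\tau,(4M)^N\}$, so that $2^{k_0}=O(\tau^\beta)$. For $k\ge k_0$, the $k$-th exploration periods of the members of $Q$ have at least $w_k/2$ rounds in common. These rounds lie in $[\tau,\tau+2^{k+1})$, and together they contribute at least
$$M^{-N}\cdot\frac{w_k}{2}\cdot\frac{(2M)^N}{w_k}\ge2$$
to the magnitude of the exponent in (3). Hence $\mathbb P(\sigma\ge\tau+2^{k+1})\le e^{-2(k-k_0+1)}$, and $\mathbb E[\sigma-\tau]=O(2^{k_0})$. ∎

## Appendix B: Synchronization Phase

Two facts hold whatever rewards a player receives.

- **(F1)** An epoch begun with counter $\ell$ lasts at most $C\ell^\theta$ rounds.
- **(F2)** In round $t$, every counter is at most $Ct^{1-\gamma}$. Indeed, reaching the value $\ell$ requires completed exploitation steps with counters $1,\dots,\ell-1$, and $1/(1+\theta)=1-\gamma$.

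### A. Proof of Lemma 4

All probabilities are conditional on $\mathcal F_{t_0}$. By Lemma 3, any given session passes $n$ checks begun in $[t_0,\rho)$ with probability at most $(1-c_0)^n$.

*Old sessions close.* Choose a constant $n$ with $K(1-c_0)^n\le1/4$. By (F1) and (F2), there is a round $t_1=t_0+\lceil Ct_0^\gamma\rceil$ such that any session open at both $t_0$ and $t_1$ has passed $n$ checks begun in $[t_0,t_1)$. The probability that $\rho\ge t_1$ and such a session exists is at most $1/4$.

*New sessions are young.* By (F1), a session opened in round $t_1-u>t_0$ and still open at $t_1$ has passed at least $cu^{1-\gamma}-1$ checks. Choose a constant $u_0$ with
$$K\sum_{u>u_0}(1-c_0)^{cu^{1-\gamma}-1}\le\frac14.$$
Take a union bound over players and opening times, and combine it with the previous step. With probability at least $1/2$, either $\rho<t_1$ or every session open at $t_1$ is at most $u_0$ rounds old.

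*All players restart together.* In the latter case there is a constant $u_1$ such that, within $[t_1,t_1+u_1)$, each of these sessions either closes or begins and completes a check. These $u_1$ rounds are all calm with probability at least $(2M)^{-Ku_1}$. If they are, Lemma 3 shows that either $\rho<t_1+u_1$ or no session is open in round $t_1+u_1$.

If no session is open, at least $N+1$ players are searching, because an overload has already occurred. With probability at least $(2M)^{-K}$, all searching players choose the same arm as a specified solo player and keep searching. That player then leaves the solo phase. After at most $K$ such rounds, everyone is searching. After one more round, everyone opens a session for $P$ with probability at least $(2I)^{-K}$.

We have shown that $\mathbb P(\rho<t_0+\lceil Ct_0^\gamma\rceil)\ge c$, with constants that depend neither on $t_0$ nor on the history.

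*Iteration.* Put $x_0=t_0$ and $x_{i+1}=x_i+\lceil Cx_i^\gamma\rceil$. Applying the last bound at each $x_i$ gives $\mathbb P(\rho\ge x_i)\le(1-c)^i$. By concavity, $x_{i+1}^{1-\gamma}\le x_i^{1-\gamma}+C'$, and so $x_i^\gamma\le t_0^\gamma(1+C'i)^\theta$. Therefore
$$\mathbb E[\rho-t_0]\le\sum_{i\ge0}(1-c)^i(x_{i+1}-x_i)=O(t_0^\gamma).\qquad∎$$

### B. Proof of Lemma 5

In a synchronizing round, all players begin the same check, and they all pass it. The bits that follow are received correctly, so all players stop the comparison together.

If the counters are equal, none changes. Otherwise two of the transmitted strings differ. Every player then sees a string different from its own, and all counters become $1$. In either case the rest of the epoch is aligned, and the next epoch begins with another synchronizing round.

The common counter now increases by one per epoch. By (F2), there are $O(T^{1-\gamma})$ epochs up to round $T$. Each has $O(\log^2T)$ rounds outside exploitation.

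Let $g$ be the smallest positive value of $J^*(P)-J(\mathbf a)$. If there is none, there is no regret. For $\ell\ge4K/g$, a suboptimal profile is exploited only if some sample mean is wrong by at least $g/(4K)$. By the Azuma–Hoeffding inequality, this has probability at most $Ce^{-c\log^2(\ell+1)}$. Since $\sum_\ell\ell^\theta e^{-c\log^2(\ell+1)}<\infty$, exploitation contributes bounded regret. ∎

## Appendix C: Proof of Theorem 3

All policies in this appendix use $\gamma=1/2$. By (2),
$$R(T;\mathbf s)\le R_1+O(\sqrt T\log^2T),$$
so for the upper bounds it suffices to control $R_1$. We may assume that $T$ is large.

### A. Known horizon

Let $U=\lceil(2M)^NT^{1-1/N}\log T\rceil$. Take $p(u)=1/2$ for $u\le U$ and $p(u)=T^{-1/N}/2$ afterwards. By (3), $\mathbb P(\sigma\ge\tau+U)\le1/T$. Together with Lemma 1, this gives $R_1=O(T^{1-1/N}\log T)$.

For the lower bound, use $\mu^2$ and suppose that $R(T)\le F=aT^{1-1/N}$. Let $S=\lfloor T/2\rfloor$ and $v=\lceil T^{1-1/N}\rceil$, and choose the starting times and $V$ as in Lemma 6. With probability at least $3/4$, we have $|D_j\cap[T]|\le\lambda F$ for all $j\le N$. Fix such random bits and put $q=\lambda F/S$.

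Whatever player $K$ does, the other players follow their lone trajectories until the first overload. An overload requires at least $N-1$ of them to be away, so one occurs in $V$ with probability at most $vNq^{N-1}$. The prize requires player 1 to be away, and player 1 is due away in a given round with probability at most $q$.

For a sufficiently small constant $a<1/8$, we have $vNq^{N-1}+q\le1/4$. Each round of $V$ then misses the prize with overall probability at least $1/2$. This gives $R(T)\ge v/8>F$, a contradiction.

### B. Monotone instances

For $N=2$, repeat the proof of Theorem 1(b) with $R$ replaced by the larger of the regrets in $\mu^0$ and $\mu^2$, using the last assertion of Lemma 6.

For $N\ge3$, we modify the solo phase. The player acts in consecutive blocks, and a block beginning at age $u$ has length $b(u)=H+\lceil\log^2u\rceil$. At the start of the block, the player chooses a uniformly random arm with probability $u^{-1/N}/2$, and its greedy arm otherwise. It holds this arm for the block. As before, it leaves the solo phase after its first zero reward.

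The greedy arm is reset at each age $u$ that is a perfect square, to an arm of largest *index*. The index of arm $m$ is
$$\max_{\mathcal I}\Big(\bar r(\mathcal I)-\sqrt{4\log u/|\mathcal I|}\Big).$$
Here $\mathcal I$ ranges over past intervals spent entirely on $m$, $\bar r(\mathcal I)$ is the average reward over $\mathcal I$, and an empty maximum is $-\infty$.

While solo, a player now changes arm at most once in any $H$ consecutive rounds. Hence Lemmas 3–5 and (2) remain valid, with no condition on solo players in the definition of a calm round.

*Estimates.* Let $b=b(T)$, $\eta=T^{-1/N}$ and $\mu_j^*=\max_m\mu_j(m,1)$. Call an arm attaining this maximum a *best arm* of $j$.

Let $\mathcal E$ be the event that, for every player and every interval $\mathcal I\subseteq[T]$ during which it is present, $\bar r(\mathcal I)$ is within $\sqrt{2\log T/|\mathcal I|}$ of the average of its conditional means. The Azuma–Hoeffding inequality gives $\mathbb P(\mathcal E^c)\le2KT^{-2}$, so $\mathcal E^c$ contributes bounded regret.

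Call $j$ *informed* once it has spent $\lfloor b/(7K)\rfloor$ consecutive rounds on one arm with mean reward $\mu_j^*$ in each. On $\mathcal E$, at ages at least $\sqrt T$, monotonicity bounds the index of every arm $m$ by $\mu_j(m,1)$. An informed player also has an index of at least $\mu_j^*-O(1/\sqrt{\log T})$. Hence every reset by an informed player of age at least $\sqrt T$ selects a best arm.

*Windows.* Divide $[T]$ into windows of length $2b$. Discard the last window, the windows containing an arrival or a scheduled reset, and those in which some present player has age below $\sqrt T$. This removes $O(\sqrt T\log^2T)$ rounds. Ignore the windows whose population is neither free nor crowded.

In a remaining window, the scheduled blocks have deterministic boundaries and lengths between $b/5$ and $b$. The second half of the window contains at most $6K$ boundaries. It therefore contains an interval of at least $b/(7K)$ rounds lying within a single block of each player. All these blocks begin inside the window.

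Call the window *unsettled* if, at its start, no overload has occurred and one of the following holds. In each case we prescribe the choices for the blocks just identified.

1. The population is crowded and two players share a greedy arm. Let these two play it, and let $N-1$ others explore it.
2. The population is crowded, the greedy arms are distinct, and some player $j$ is uninformed. Let $j$ explore a best arm $m$. At most one other player has greedy arm $m$, and we let it explore a different arm. Let the rest play greedily.
3. The population is free and some player is uninformed. Let it explore a best arm.

Since $N\ge3$, each prescription has conditional probability at least $c\eta^{N-1}$. If it is followed, then within the window either the first overload occurs or a new player becomes informed. This can happen in at most $K+1$ windows. The expected number of unsettled windows is therefore $O(\eta^{-(N-1)})$, and they cost $O(T^{1-1/N}\log^2T)$.

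*Other rounds.* In the other remaining windows, up to round $\sigma$, every player is informed. Moreover, either the population is free or the greedy arms are distinct.

For each player, discard the $O(\sqrt T)$ rounds between the time at which it is first both informed and of age at least $\sqrt T$, and its next reset. Also discard the $b$ rounds after each reset, which removes $O(\sqrt T\log^2T)$ rounds in total.

On $\mathcal E$, in all rounds that are left, the greedy profile earns $\sum_j\mu_j^*$. This is optimal by monotonicity, so regret arises only from exploration blocks. Their expected total length is $O(T^{1-1/N})$. Thus $R_1=O(T^{1-1/N}\log^2T)$.

### C. Common clock

Use the solo phase of Algorithm 1. A player of age $u$ explores with probability $1/2$ if the global time is a perfect square, and with probability $u^{-1/2}/2$ otherwise. Each square round from $\tau$ until the first overload produces an overload with probability at least $(2M)^{-N}$. Consecutive squares up to $T$ are $O(\sqrt T)$ apart. With Lemma 1, this gives $R_1=O(\sqrt T)$.

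For the lower bound, take $K=M+N+1\le MN$ and deterministic rewards. Set $\mu_1(1,1)=1/2$ and $\mu_m(m,1)=1$ for $2\le m\le M$. Choose all other means with $n\le N$ in $(0,1/(4K))$, strictly decreasing in $n$. Call the last $N+1$ players *weak*, and let everyone except player $M$ start in round 1.

Without player $M$, the value $M-3/2$ is attained by placing each player $m<M$ on arm $m$ and all weak players on arm $M$. Any round with a weak player elsewhere then costs at least $1/4$. With player $M$, a value of at least $M-1$ is attained by moving the weak players to arm 1. Any round with all of them on arm $M$ then costs at least $1/4$.

Let $D\subseteq[T]$ be the set of rounds in which some weak player is off arm $M$ when player $M$ never starts. Then $\mathbb E|D|\le4R(T)$. Now draw $s_M$ uniformly from $[S]$, with $S=\lfloor T/2\rfloor$, and let $v=\lceil\sqrt T\rceil$. The interval $[s_M,s_M+v)$ meets $D$ with probability at most $4R(T)v/S$.

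If it does not, the weak players receive only zeros throughout this interval, whether or not player $M$ has started. They therefore stay on arm $M$. Hence
$$R(T)\ge\frac v4\Big(1-\frac{4R(T)v}{S}\Big),$$
which gives $R(T)=\Omega(\sqrt T)$. ∎
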